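# Heavy-tailed mean estimation under spectral constraints: a doubly exponential law in the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $p\times p$ mean matrix from $N$ observations whose noise has only a covariance bound $\sigma^2$. Peng, Prasadan and Neykov showed that local entropy determines the minimax rate over a star-shaped set once $N$ exceeds that entropy. For matrices of rank at most $r$, this requires $N\gtrsim rp$. We determine what happens for smaller $N$. For each fixed $N$, with $k<N/2$ adversarial corruptions, the minimax squared Frobenius risk over these matrices is of order
$$\sigma^2\, rp\,\Big(\frac pr\Big)^{1/(2^{N-2k}-1)} .$$
We obtain the corresponding rate for every constraint set that is closed under decreasing singular values. The local entropy formula holds for all these sets, with a constant fraction of contamination, as soon as $N\gtrsim\log\log p$. Without contamination, the threshold is $(1+o(1))\log_2\log p$. The upper bounds use repeated singular value decompositions. The lower bound uses sign-symmetric noise built from Hilbert cubes.

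## 1 Introduction

### 1.1 Problem Setting

We use the model of [PPN] on $\mathbb R^{p\times p}$, a space of dimension $n=p^2$ with $p\ge2$. The norm $\|\cdot\|$ is the Frobenius norm.

**Definition 1.1.** The clean data are $\tilde X_i=\mu+\xi_i$ for $i\in[N]$, where $\mu$ lies in a known star-shaped set $K$. The $\xi_i$ are i.i.d. with an unknown law in $\Xi_{\sigma^2}$, which means that
$$\mathbb E\xi=0,\qquad \mathbb E\langle\xi,W\rangle^2\le\sigma^2\|W\|^2\quad\text{for all }W.$$
An adversary $\mathcal C$ who knows the model and sees the data replaces at most $k=\lfloor\varepsilon N\rfloor$ observations. We observe the result $X_1,\dots,X_N$.

The minimax risk is
$$\mathfrak M=\inf_{\hat\mu}\sup_{\mu\in K}\sup_{\xi\in\Xi_{\sigma^2}}\sup_{\mathcal C}\mathbb E\|\hat\mu-\mu\|^2 .$$
We write $\mathfrak M_{\rm sym}$ when the noise must also be sign-symmetric. Let $d\le\infty$ be the diameter of $K$, and let
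$$\delta^*=\sup\{\delta\ge0:N\delta^2/\sigma^2\le\log M^{\rm loc}(\delta,c)\}.$$
For $\varepsilon<1/32$, Theorems 4.4 and 5.3 of [PPN] state that
$$\mathfrak M\asymp\max(\delta^{*2},\varepsilon\sigma^2)\wedge d^2,\tag{1.1}$$
provided that $N\gtrsim\sup_\delta\log M^{\rm loc}(\delta,c)$.

For matrices this proviso is severe. It asks for about $rp$ complete noisy copies of a rank $r$ matrix, and $p^2$ copies when $K$ is a nuclear norm ball. Some condition is needed, since with one heavy-tailed observation a rank constraint turns out not to improve the rate at all. So we ask: **how much does each further observation buy, and when does (1.1) become true?**

For rank one and no contamination, the risks at $N=1,2,3,4,\dots$ are of order
$$\sigma^2p^{2},\quad\sigma^2p^{4/3},\quad\sigma^2p^{8/7},\quad\sigma^2p^{16/15},\ \dots$$
and (1.1) takes over near $N=\log_2\log p$.

### 1.2 Related Work

The local entropy characterization of the Gaussian minimax rate is due to [Ney] for convex sets and [PN] for star-shaped sets. It was extended to finite variance in [PPN]. Section 7.1 of that paper notes that its sparse-vector rate differs from the one-observation rate of [CCNT], and suggests the sample size condition as the cause. That remark prompted our question.

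The closest small-sample result we know is [ACHLZ], on unconstrained mean estimation in $\ell_q$ norms under a covariance assumption. There the minimax $\ell_\infty$ error in dimension $n$ is $n^{1/(2\lceil N/2\rceil)}$ until $N\asymp\log n$. Thus the exponent decays like $1/N$ for coordinate structure, whereas we find $2^{-N}$ for spectral structure.

Heavy-tailed matrix estimation is studied in [Min] and [FWZ]. Under our assumption and for large enough $N$, the estimators of [Min] have operator norm error of order $\sigma\sqrt{p\log p/N}$. These works do not give the risk at fixed $N$. To our knowledge, the exponent $1/(2^N-1)$ and the $\log\log p$ threshold are new.

Several ingredients have earlier sources. Iterative spectral dimension reduction is used for robust estimation of vectors in [LRV] and [BMD]. Counting cubes in a subset of a group is the subject of the Hilbert–Szemerédi cube lemma and of the uniformity norms of [Gow]. Our robust estimator follows the principle that two candidates supported by most of the same observations must be close, as in [SCV]. Its analysis uses a greedy form of Maurey's averaging argument.

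### 1.3 Organization of the Paper

Section 2 gives the lower bounds, and Section 3 introduces the compression algorithm. Section 4 combines them at a fixed sample size. Section 5 locates the threshold for (1.1). Examples and open questions follow in Sections 6 and 7. The proofs are in the appendices.

### 1.4 Notations and Definitions

We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, with $s_j=0$ for $j>p$. The operator and Hilbert–Schmidt norms of a linear map are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. Singular vectors are always chosen by a fixed measurable rule.

The number $M^{\rm loc}(\delta,c)$ is the largest size of a $\delta/c$-separated subset of $K$ within a ball of radius $\delta$ centered in $K$. Here $c$ is a fixed large constant. Constants in $\lesssim$ and $\asymp$ are universal, and those in $\asymp_N$ depend only on $N$.

**Definition 1.2 (Spectral set).** A nonempty set $K\subseteq\mathbb R^{p\times p}$ is *spectral* if $B\in K$ whenever $A\in K$ and $s_j(B)\le s_j(A)$ for all $j$.

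Spectral sets are star-shaped about $0$. They include rank constraints, Schatten balls and quasi-balls, and all convex sets invariant under the maps $A\mapsto UAV^\top$ with $U,V$ orthogonal. From now on, $K$ is spectral.

**Definition 1.3 (Rate function).** Let $\rho_r(A)^2=\sum_{j>r}s_j(A)^2$ and $\rho_r(K)=\sup_{A\in K}\rho_r(A)$. For $\gamma\in[0,1]$, put $H_\gamma(0)=0$ and $H_\gamma(r)=rp\,(p/r)^\gamma$ for $r\in[p]$. Define
$$\mathcal R_\gamma(\tau)=\min_{0\le r\le p}\big\{\rho_r(K)^2+\tau^2H_\gamma(r)\big\}.$$

Thus $H_\gamma(r)=(rp)^{1-\gamma}n^\gamma$ is a weighted geometric mean of the parameter count and the ambient dimension. Finally, set
$$\gamma_m=\frac1{2^m-1},\qquad L_p=\lceil\log_2\log_2(2p)\rceil .$$
With this choice, $p^{\gamma_{L_p}}\le2$.

## 2 Lower Bounds

**Gaussian Lower Bound.** The first two lemmas use standard arguments. They select a hard element of $K$ and handle its small singular values.

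**Lemma 2.1.** For every $\gamma\in[0,1]$ and $\tau>0$, there are $r\in[p]$ and $A\in K$ with
$$\|A\|^2=\tfrac12\mathcal R_\gamma(\tau)\le\tau^2H_\gamma(r),\qquad\|A\|_{\rm op}^2\le\tau^2H_\gamma(r)/r .$$

**Lemma 2.2.** Let $\tau^2=\sigma^2/N$, and let $A\in K$ satisfy $\|A\|_{\rm op}^2\le\tau^2p/6$. Under uncontaminated $\mathcal N(0,\sigma^2I)$ noise, the minimax risk is at least $\|A\|^2/2$.

**Heavy-Tailed Lower Bound.** To hide large singular values, we make the noise contain a second copy of the signal. Let $\mathcal G=O(p)\times O(p)$ act by $X\mapsto UXV^\top$.

**Lemma 2.3 (Exchange).** Let $m=N-2k\ge1$ and $\mu\in K$, and let $\xi\in\Xi_{\sigma^2}$ be sign-symmetric. Suppose that $\iota\in\mathcal G$ is an involution, depending measurably on $\tilde X_1,\dots,\tilde X_m$, which fixes each of these $m$ matrices. Then
$$\mathfrak M_{\rm sym}\ge\tfrac14\mathbb E\|\mu-\iota\mu\|^2 .$$

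We therefore need independent matrices that have small covariance and yet share eigenvectors with a large eigenvalue. The next lemma is the main construction of the paper.

**Lemma 2.4 (Common fixed vectors).** Let $m,r\ge1$, let $g$ be a power of two, and suppose that $q:=4(r/g)^{2^{-m}}\le1$. There is a random symmetric matrix $T$, of deterministic size $D\le4qg$, with the following properties.

1. $T$ and $-T$ have the same law, and $\mathbb E\langle T,W\rangle^2\le(2m/g)\|W\|^2$ for all $W$.
2. With probability at least $1/5$, $m$ independent copies of $T$ have $r$ orthonormal common fixed vectors.

The matrix $T$ is a randomly weighted translation of a group of order $g$, restricted to a subset of density about $q$. Its copies have a common fixed vector on each suitable $m$-dimensional cube in that subset. The $2^m$ vertices of a cube produce the exponent.

**Theorem 2.1 (Lower Bound).** If $N>2k$, then
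$$\mathfrak M\ge\mathfrak M_{\rm sym}\gtrsim\mathcal R_{\gamma_{N-2k}}(\sigma/\sqrt N).$$

## 3 Framework for the Upper Bounds

The idea is as follows. Inside an $\ell\times\ell$ block, fresh noise has expected squared norm at most $\sigma^2\ell^2$. It therefore has at most about $\sigma^2\ell^2/\lambda^2$ singular values above $\lambda$. One observation confines a signal of strength $\lambda$ to a block of that size. Each step thus squares the ratio $\sigma^2\ell/\lambda^2$.

### 3.1 Windows and Compression

A *window of size $\ell$* is a map $\Pi X=PXQ$, where $P$ and $Q$ are orthogonal projections of rank $\ell$. It is an orthogonal projection of $\mathbb R^{p\times p}$ onto a space of dimension $\ell^2$. To *compress $\Pi$ by $Y$ to size $\ell'$* is to pass to the window given by the leading $\ell'$ left and right singular vectors of $\Pi Y$.

Fix $r\in[p]$ and put
$$\Psi(\nu,\Pi)=\min\{\|\nu-B\|:B=\Pi B,\ \operatorname{rank}B\le r\}.$$
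Then $\|\nu-\Pi\nu\|\le\Psi(\nu,\Pi)$ and $\Psi(\nu,\mathrm{id})=\rho_r(\nu)$.

**Lemma 3.1 (One compression).** Let $\Pi$ have size $\ell$, and let $2r\le\ell'\le\ell$. For every $\nu$ there is a linear map $\mathcal A=\mathcal A_{\nu,\Pi,\ell'}$ from $\mathbb R^{p\times p}$ to a Euclidean space such that
$$\|\mathcal A\|_{\rm op}^2\le3,\qquad\|\mathcal A\|_{\rm HS}^2\le3r\ell^2/\ell' ,$$
and such that, for every $Y$, the compression $\Pi'$ of $\Pi$ by $Y$ to size $\ell'$ satisfies
$$\Psi(\nu,\Pi')\le\Psi(\nu,\Pi)+3\sqrt{r/\ell'}\,\rho_r(\nu)+5\|\mathcal A(Y-\nu)\| .$$

### 3.2 Algorithm for Uncontaminated Data

For $\theta\in(0,1]$ and an integer $b\ge1$, define target window sizes and batch sizes by
$$x_j=8^{-j}\theta^{2^j-1}p,\qquad b_j=\lceil2^{-j}b\rceil .$$
Then $x_0=p$, and direct calculation gives
$$x_j\le\frac{x_{j-1}}8,\qquad\frac{x_{j-1}^2}{x_jb_j}\le64\cdot4^{-j}\frac p{\theta b},\qquad\sum_{j=1}^Lb_j\le b+L-1.\tag{3.1}$$

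**Algorithm 1.** The inputs are $r\in[p]$ and $L\in[N]$.

1. Put $\theta=(r/p)^{\gamma_L}$ and $b=N-L+1$. Let $J$ be the first $j\ge1$ with $x_j\le2r$.
2. Form averages $Y_1,\dots,Y_J$ of disjoint batches of sizes $b_1,\dots,b_J$.
3. Set $\Pi_0=\mathrm{id}$. For $1\le j<J$, let $\Pi_j$ be the compression of $\Pi_{j-1}$ by $Y_j$ to size $\lceil x_j\rceil$.
4. Return $\hat\mu=\Pi_{J-1}Y_J$.

Since $x_L\le r$, we have $J\le L$, so (3.1) shows that there are enough observations.

**Theorem 3.1 (Uncontaminated Upper Bound).** Let $k=0$. For every $\mu\in\mathbb R^{p\times p}$ and $\xi\in\Xi_{\sigma^2}$, Algorithm 1 satisfies
$$\mathbb E\|\hat\mu-\mu\|^2\lesssim\rho_r(\mu)^2+\frac{\sigma^2H_{\gamma_L}(r)}{N-L+1}.$$

## 4 Minimax Rate for a Fixed Sample Size

**Theorem 4.1 (Fixed Sample Minimax Rate).** Let $K$ be spectral, $N>2k$ and $\gamma=\gamma_{N-2k}$. Then
$$\mathcal R_\gamma(\sigma/\sqrt N)\ \lesssim\ \mathfrak M_{\rm sym}\ \le\ \mathfrak M\ \lesssim\ \binom N{2k}\mathcal R_\gamma(\sigma).$$
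In particular,
$$\mathfrak M\asymp_N\mathfrak M_{\rm sym}\asymp_N\mathcal R_{\gamma_{N-2k}}(\sigma).$$

**Remark 4.1.** In the exponent, each corruption cancels exactly two observations. Sign symmetry, which improves the contamination term in [PPN], does not change the exponent.

## 5 Sample Size Threshold for the Local Entropy Rate

The limiting case $\gamma=0$ of our rate function is the local entropy rate.

**Lemma 5.1.** For every spectral $K$, we have $\mathcal R_0(\sigma/\sqrt N)\asymp\delta^{*2}\wedge d^2$.

The binomial factor in Theorem 4.1 is too large when $N$ grows. A different estimator removes it. This estimator looks for a candidate that is compatible with every way of running the compressions on a large subsample.

**Theorem 5.1 (Robust Upper Bound).** If $\varepsilon\le1/8$ and $N\ge16L_p$, then for every $r\in[p]$,
$$\mathfrak M\lesssim\rho_r(K)^2+\sigma^2\Big(\frac{rp}N+\varepsilon\Big).$$

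**Theorem 5.2 (Sample Size Threshold).**

1. If $\varepsilon\le1/8$ and $N\ge16L_p$, then (1.1) holds for every spectral set, with universal constants.
2. If $\varepsilon=0$, $\eta>0$ and $N\ge(1+\eta)L_p$, then (1.1) holds for every spectral set, with constants depending only on $\eta$.
3. If $\varepsilon=0$ and $K$ is the set of matrices of rank at most one, then $\mathfrak M_{\rm sym}/\delta^{*2}\gtrsim p^{\gamma_N}$. This ratio tends to infinity whenever $L_p-N\to\infty$.

## 6 Examples

### 6.1 Rank Constraint

Let $K=\{A:\operatorname{rank}A\le r\}$. Then $\rho_j(K)$ is infinite for $j<r$ and zero otherwise, so $\mathcal R_\gamma(\tau)=\tau^2H_\gamma(r)$. Theorem 4.1 gives the rate in the abstract. For $\varepsilon\le1/8$ and $N\ge16L_p$, Theorem 5.2 gives
$$\mathfrak M\asymp\sigma^2\Big(\frac{rp}N+\varepsilon\Big).$$

### 6.2 Nuclear Norm Constraint

Let $K=\{A:\sum_js_j(A)\le\alpha\}$. We always have $\rho_r(K)^2\le\alpha^2/(r+1)$. Taking $2r$ equal singular values gives $\rho_r(K)^2\ge\alpha^2/(4r)$ for $1\le r\le p/2$. Minimizing over $r$ yields
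$$\mathcal R_\gamma(\tau)\asymp\min\Big\{\alpha^2,\ \alpha^2\Big(\frac{\tau^2p^{1+\gamma}}{\alpha^2}\Big)^{1/(2-\gamma)},\ \tau^2p^2\Big\}.$$
With two clean observations, the middle term is of order $(\alpha p)^{4/5}\sigma^{6/5}$. Its Gaussian counterpart is $\alpha\sigma\sqrt p$.

For $\varepsilon=0$ and $\alpha^2=\sigma^2p^{1+\gamma_N}/N$, we get $\mathfrak M/(\delta^{*2}\wedge d^2)\gtrsim p^{\gamma_N/2}$. So the threshold is sharp for convex spectral sets as well.

## 7 Discussion

For spectral sets, the sample size condition of [PPN] can be replaced by $N\gtrsim\log\log p$, and this order is optimal. Below the threshold, the ambient dimension enters the risk with the exact exponent $1/(2^{N-2k}-1)$.

The dependence of the constants on $N$ is not fully determined. Without contamination, our bounds differ by a factor $O(N)$ when $N<2L_p$ and match up to universal constants afterwards. The uncertainty is therefore at most $O(L_p)$. With contamination and $N<16L_p$, the binomial factor also remains.

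Algorithm 1 needs fewer than $L$ singular value decompositions, but the estimator of Theorem 5.1 is not computationally efficient. Our lower bound hides a rotation in the noise law, so it does not apply when that law is known. It would also be interesting to find the corresponding law for low-rank tensors.

## References

- [ACHLZ] I. Aden-Ali, Y. Cherapanamjeri, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.
- [BMD] A.-H. Bateni, A. Minasyan and A. S. Dalalyan. Nearly minimax robust estimator of the mean vector by iterative spectral dimension reduction. arXiv:2204.02323.
- [CCNT] L. Comminges, O. Collier, M. Ndaoud and A. B. Tsybakov. Adaptive robust estimation in sparse vector model. *Ann. Statist.*, 2021.
- [CP] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 2011.
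- [FWZ] J. Fan, W. Wang and Z. Zhu. A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. arXiv:1603.08315.
- [Gow] W. T. Gowers. A new proof of Szemerédi's theorem. *Geom. Funct. Anal.*, 2001.
- [KB] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica*, 1980.
- [LRV] K. A. Lai, A. B. Rao and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.
- [Min] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*, 2018.
- [Ney] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, 2023.
- [PN] A. Prasadan and M. Neykov. Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832.
- [PPN] T. Peng, A. Prasadan and M. Neykov. Robust mean estimation under star-shaped constraints with heavy-tailed noise. arXiv:2604.05063.
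- [SCV] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

## A Proofs for the Lower Bounds

### Proof of Lemma 2.1

Write $\mathcal R=\mathcal R_\gamma(\tau)$, and assume $\mathcal R>0$, since otherwise $A=0$ works. Let $r\ge1$ be the smallest integer with $\tau^2H_\gamma(r)\ge\mathcal R/2$. The value $r=p$ qualifies because $\rho_p(K)=0$.

By minimality, $\rho_{r-1}(K)^2>\mathcal R/2$. So some $B\in K$ has $\sum_{j\ge r}s_j(B)^2>\mathcal R/2$. Truncate the singular values of $B$ at $\sqrt{\mathcal R/(2r)}$. Either the first $r$ values all reach this level, or those with $j\ge r$ are unchanged. In both cases the squared norm remains at least $\mathcal R/2$. Scaling down gives $A$. ∎

### Proof of Lemma 2.2

Let $G=U|G|$ be the polar decomposition of a standard Gaussian $p\times p$ matrix. Then $U$ is Haar distributed and independent of $|G|$, and $\mathbb E|G|=aI$ for a scalar $a$. We have $\mathbb E\operatorname{tr}|G|^2=p^2$ and $\mathbb E\operatorname{tr}|G|^4=p^2(2p+1)$. Hölder's inequality gives
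$$pa\ge\frac{(\mathbb E\operatorname{tr}|G|^2)^{3/2}}{(\mathbb E\operatorname{tr}|G|^4)^{1/2}},$$
so $a^2\ge p/3$.

Take the prior $\mu=UA$. Since $aU=\mathbb E[G\mid U]$, Jensen's inequality gives
$$\log\mathbb Ee^{\langle\mu,W\rangle}\le\frac{\|WA^\top\|^2}{2a^2}\le\frac{\tau^2\|W\|^2}4 .$$
Let $\bar\mu$ be the posterior mean. The Donsker–Varadhan inequality with $W=2\bar\mu/\tau^2$ bounds $\|\bar\mu\|^2/\tau^2$ by the relative entropy of the posterior with respect to the prior. The average of this relative entropy is the mutual information between $\mu$ and the data, which is at most $\|A\|^2/(2\tau^2)$. Hence the Bayes risk is $\|A\|^2-\mathbb E\|\bar\mu\|^2\ge\|A\|^2/2$. ∎

### Proof of Lemma 2.3

Split the clean sample into blocks $(\mathbf A,\mathbf B,\mathbf B')$ of sizes $m,k,k$. For each $h\in\mathcal G$, the mean $h\mu$ and the sign-symmetric noise $h\xi$ are admissible. In that model the clean sample is $h(\mathbf A,\mathbf B,\mathbf B')$. The adversary knows $h$, so it can compute $\iota$.

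One adversary changes the third block and produces $h\mathbf X$, where $\mathbf X=(\mathbf A,\mathbf B,\iota\mathbf B)$. Another changes the second block and produces
$$h(\mathbf A,\iota\mathbf B',\mathbf B')=h\iota\mathbf X',\qquad\text{where }\mathbf X'=(\mathbf A,\mathbf B',\iota\mathbf B').$$
The pairs $(\iota,\mathbf X)$ and $(\iota,\mathbf X')$ have the same law.

Now take $h$ Haar distributed and independent of the sample. For any estimator, the two average risks are $\mathbb E\|\hat\mu(h\mathbf X)-h\mu\|^2$ and
$$\mathbb E\|\hat\mu(h\iota\mathbf X)-h\mu\|^2=\mathbb E\|\hat\mu(h\mathbf X)-h\iota\mu\|^2 .$$
The equality follows by substituting $h\iota$ for $h$. The sum of the two risks is at least $\frac12\mathbb E\|\mu-\iota\mu\|^2$, and each is at most the worst-case risk. ∎

### Proof of Lemma 2.4

Let $\Gamma$ be the vector space over $\mathbb F_2$ with $g$ elements, and fix $\Omega\subseteq\Gamma$. Draw independently:

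- a uniform element $a\in\Gamma$;
- a uniform sign $\zeta$;
- for each unordered pair of distinct $x,y\in\Gamma$, a weight $w_{xy}$ equal to $1$ with probability $m/(m+1)$ and to $-m$ otherwise.

The weights have mean $0$ and variance $m$. On $\mathbb R^\Omega$, define
$$T=\zeta\sum_{\substack{\{x,y\}\subseteq\Omega,\ x\ne y\\x+y=a}}w_{xy}\,(e_xe_y^\top+e_ye_x^\top).$$
This matrix is sign-symmetric. Each pair occurs with probability $1/g$, and cross terms have mean zero. Thus
$$\mathbb E\langle T,W\rangle^2=\frac mg\sum_{\{x,y\}\subseteq\Omega,\ x\neq y}(W_{xy}+W_{yx})^2\le\frac{2m}g\|W\|^2 .$$
This proves property 1 for every $\Omega$.

To find a suitable $\Omega$, include each point of $\Gamma$ independently with probability $q$. Take $m$ independent copies $(a_i,\zeta_i,w^{(i)})$, all used with this same $\Omega$. Since $q\le1$, we have $g\ge4^{2^m}$. So $a_1,\dots,a_m$ are linearly dependent with probability at most $(2^m-1)/g\le1/16$.

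Condition on linearly independent $a_1,\dots,a_m$. Call a coset of their span *good* if it lies in $\Omega$ and, for every $i$, all its $2^{m-1}$ pairs $\{x,x+a_i\}$ have $w^{(i)}$-weight $1$. The $g2^{-m}$ cosets are good independently, each with probability
$$q^{2^m}(1+1/m)^{-m2^{m-1}}\ge\frac rg\Big(\frac4{\sqrt e}\Big)^{2^m}\ge\frac rg\,2^{2^m}.$$
The number of good cosets is therefore binomial with mean at least $2r$. A binomial median is at least the floor of the mean [KB]. So there are at least $r$ good cosets with conditional probability at least $1/2$.

On a good coset through $x_0$, define
$$v\Big(x_0+\sum_ic_ia_i\Big)=2^{-m/2}\prod_i\zeta_i^{c_i},\qquad c\in\{0,1\}^m,$$
and set $v=0$ elsewhere. On the coset, $(T_iv)(x)=\zeta_iv(x+a_i)=v(x)$. Off the coset, $T_iv$ vanishes. Hence $v$ is a common fixed unit vector, and different cosets give orthogonal vectors.

By Markov's inequality, $\mathbb P(|\Omega|>4qg)\le1/4$. With probability at least $15/32-1/4>1/5$, we therefore have both $|\Omega|\le4qg$ and $r$ common fixed vectors. By Fubini's theorem, some deterministic $\Omega$ of size at most $4qg$ has property 2. ∎

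### Proof of Theorem 2.1

Put $m=N-2k$, $\gamma=\gamma_m$ and $\tau^2=\sigma^2/N$. Take $A$ and $r$ from Lemma 2.1. It suffices to prove that $\mathfrak M_{\rm sym}\gtrsim\|A\|^2$. Direct sums below are padded with zeros to size $p\times p$.

**Case $m=1$.** Here $\|A\|^2\le\sigma^2p^2$. Let $\ell=\lfloor p/2\rfloor\ge p/3$ and $B=\frac13\operatorname{diag}(s_1(A),\dots,s_\ell(A))$. Then $\|A\|^2/27\le\|B\|^2\le\sigma^2\ell^2$.

Take $\mu=B\oplus0$ and $\xi=0\oplus UBV^\top$, where $U,V$ are independent Haar matrices in $O(\ell)$. The entries of $UBV^\top$ are uncorrelated with variance $\|B\|^2/\ell^2$, so $\xi$ is admissible and sign-symmetric. Let $\iota$ exchange the corresponding left singular vectors of the two blocks, and likewise the right ones. It exchanges $\mu$ and $\xi_1$, so it fixes $\tilde X_1$. Lemma 2.3 gives $\mathfrak M_{\rm sym}\ge\|B\|^2/2$.

**Case $m\ge2$.** Set
$$\beta=2^{-m}\le\tfrac14,\qquad\Lambda=p(p/r)^\gamma,\qquad\kappa=2^{-12},\qquad y_j=\kappa s_j(A)^2/\tau^2 .$$
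Then $y_j\le\kappa\Lambda$ and $\sum_jy_j\le\kappa r\Lambda$. Since $\gamma(1-\beta)=\beta$, we also have $\Lambda^{1-\beta}r^\beta=p$.

Apply Lemma 2.2 to a matrix whose squared singular values are $\tau^2y_j/6$, for those $j$ with $y_j<p$. This gives
$$\mathfrak M_{\rm sym}\ge\frac{\tau^2}{12}\sum_{y_j<p}y_j.\tag{A.1}$$

For each power of two $g$, let $r_g$ count the indices with $y_j\ge p$ and $g\le y_j<2g$. We consider only those $g$ with $r_g\ge1$. They satisfy $p/2<g\le\kappa\Lambda$ and $gr_g\le\kappa r\Lambda$. Hence
$$g^{1-\beta}r_g^\beta=g^{1-2\beta}(gr_g)^\beta\le\Big(\frac g{\kappa\Lambda}\Big)^{1-2\beta}\kappa^{1-\beta}p\le2^{-9}p\sqrt{\frac g{\kappa\Lambda}} .$$
In particular, $4(r_g/g)^\beta\le2^{-7}p/g<1$. Lemma 2.4 supplies independent matrices $T_g$ of sizes $D_g$, where $r_g\le D_g\le16g^{1-\beta}r_g^\beta$. Summing the geometric series gives $\sum_gD_g\le p/8$.

Put $\lambda_g^2=\tau^2g/2$. On disjoint sets of coordinates, define
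$$\mu=\Big(\bigoplus_g\lambda_gI_{r_g}\Big)\oplus0,\qquad\xi=0\oplus\Big(\bigoplus_g\lambda_gT_g\Big).$$
We have $\mu\in K$, because $\lambda_g\le s_j(A)$ for every index counted by $r_g$. The noise is sign-symmetric. Its blocks are independent with covariance at most $2m\lambda_g^2/g=m\tau^2\le\sigma^2$, so it is admissible.

Call $g$ *successful* if the copies of $T_g$ in the first $m$ observations have $r_g$ orthonormal common fixed vectors. Let $O$ be the orthogonal involution that exchanges these vectors with the coordinate vectors of the block $\lambda_gI_{r_g}$, for every successful $g$. On the orthogonal complement, $O$ is the identity.

Both families consist of eigenvectors with eigenvalue $\lambda_g$ for each of the symmetric matrices $\tilde X_1,\dots,\tilde X_m$. So $\iota X=OXO^\top$ fixes these matrices. Each successful $g$ contributes $2r_g\lambda_g^2$ to $\|\mu-\iota\mu\|^2$. Lemma 2.3 now gives
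$$\mathfrak M_{\rm sym}\ge\frac1{10}\sum_gr_g\lambda_g^2\ge\frac{\tau^2}{40}\sum_{y_j\ge p}y_j .$$
Together with (A.1), this yields $\mathfrak M_{\rm sym}\gtrsim\tau^2\sum_jy_j=\kappa\|A\|^2$. ∎

## B Proofs for a Fixed Sample Size

### Proof of Lemma 3.1

Let the columns of $U,V\in\mathbb R^{p\times r}$ be the leading left and right singular vectors of $\Pi\nu$. By Pythagoras and the Eckart–Young theorem, the minimum defining $\Psi(\nu,\Pi)$ is attained at
$$B=(\Pi\nu)VV^\top=UU^\top(\Pi\nu).$$
Moreover, $\|\Pi\nu-B\|=\rho_r(\Pi\nu)\le\rho_r(\nu)$. Define
$$\mathcal A(W)=\big(\sqrt{r/\ell'}\,\Pi W,\ (\Pi W)V,\ U^\top(\Pi W)\big).$$
Each component is a contraction, and $\|\mathcal A\|_{\rm HS}^2\le r\ell^2/\ell'+2r\ell\le3r\ell^2/\ell'$.

Put $Z=\Pi(Y-\nu)$ and write $\Pi'X=P'XQ'$. Since $\operatorname{rank}B\le r\le\ell'/2$, Weyl's inequality gives
$$s:=s_{\ell'+1}(\Pi Y)\le s_{\ell'+1-r}(\Pi Y-B)\le\sqrt{2/\ell'}\,\big(\|Z\|+\rho_r(\nu)\big).$$
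The operator norm of $(I-P')(\Pi Y)$ is $s$. Therefore
$$\|(I-P')B\|=\|(I-P')(\Pi Y-Z)V\|\le\sqrt r\,s+\|ZV\| .$$
In the same way, $\|B(I-Q')\|\le\sqrt r\,s+\|U^\top Z\|$. Adding these bounds gives
$$\|B-\Pi'B\|\le2\sqrt{2r/\ell'}\,\rho_r(\nu)+(2\sqrt2+2)\|\mathcal A(Y-\nu)\| .$$
Use $\Pi'B$ as a competitor in the definition of $\Psi(\nu,\Pi')$. ∎

### Proof of Theorem 3.1

For $0\le j<J$, let $\ell_j=\lceil x_j\rceil\le2x_j$. For $1\le j<J$, we have $2r<\ell_j\le\ell_{j-1}$, and we put $\mathcal A_j=\mathcal A_{\mu,\Pi_{j-1},\ell_j}$. The geometric decay in (3.1) gives $\sum_{1\le j<J}\sqrt{r/\ell_j}\le2$. Iterating Lemma 3.1, we obtain
$$\|\hat\mu-\mu\|\le7\rho_r(\mu)+5\sum_{j=1}^{J-1}\|\mathcal A_j(Y_j-\mu)\|+\|\Pi_{J-1}(Y_J-\mu)\| .$$

The map applied to $Y_j-\mu$ depends only on earlier batches. The conditional second moment of the corresponding term is thus at most $\sigma^2/b_j$ times the squared Hilbert–Schmidt norm of the map. For $j<J$, this squared norm is at most $12rx_{j-1}^2/x_j$. For $j=J$, it equals $\ell_{J-1}^2\le8rx_{J-1}^2/x_J$, because $x_J\le2r$.

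By (3.1), the $j$th term has $L^2$ norm at most a constant times $2^{-j}\sigma\sqrt{rp/(\theta b)}$. Sum by Minkowski's inequality, and note that $rp/\theta=H_{\gamma_L}(r)$. ∎

### Proof of Theorem 4.1

The lower bound is Theorem 2.1. For the upper bound, let $r$ attain the minimum in $\mathcal R_\gamma(\sigma)$. If $r=0$, return $0$.

Otherwise, for each $\mathcal T\subseteq[N]$ of size $m=N-2k$, let $\hat\mu_{\mathcal T}$ be the output of Algorithm 1 on those observations, with $L=m$. Choose $S\subseteq[N]$ of size $N-k$ to minimize the diameter of $\{\hat\mu_{\mathcal T}:\mathcal T\subseteq S\}$. Let $\hat\mu$ be any member of this set.

Let $S^*$ consist of $N-k$ uncorrupted indices. The intersection $S\cap S^*$ contains a set of size $m$, so
$$\|\hat\mu-\mu\|\le3\max_{\mathcal T\subseteq S^*}\|\hat\mu_{\mathcal T}-\mu\| .$$
Bound the squared maximum by the sum over all $\binom N{2k}$ subsets, with each estimator computed from the clean data. Theorem 3.1 then gives the upper bound. The last assertion follows from $\mathcal R_\gamma(\sigma)\le N\mathcal R_\gamma(\sigma/\sqrt N)$. ∎

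## C Proofs for the Sample Size Threshold

### Proof of Lemma 5.1

By [PN], the minimax risk over a bounded or unbounded star-shaped set under uncontaminated $\mathcal N(0,\sigma^2I)$ noise is of order $\delta^{*2}\wedge d^2$. By sufficiency of the sample mean, this risk depends on $(\sigma,N)$ only through $\tau=\sigma/\sqrt N$.

Take $A$ from Lemma 2.1 with $\gamma=0$, and apply Lemma 2.2 to $A/\sqrt6$. This shows that the risk is at least $\mathcal R_0(\tau)/24$. For the converse, apply Theorem 3.1 with $L=L_p$ to $2L_p$ Gaussian observations of variance $2L_p\tau^2$, or return $0$ if $r=0$. Since $H_{\gamma_{L_p}}(r)\le2rp$, the risk is $O(\mathcal R_0(\tau))$. ∎

### Proof of Theorem 5.1

We may assume that $\rho:=\rho_r(K)$ is finite. Put $\Delta=\sqrt{rp/N}$. We first prove that
$$\mathfrak M\lesssim\rho^2+\sigma^2(1+\Delta^2).\tag{C.1}$$

**Step 1: the schedule.** Use (3.1) with $\theta=1/2$ and $b=\lfloor N/8\rfloor\ge N/16$. Let $\ell_*=\max(2r,\lceil N/r\rceil)$, and let $J\ge0$ be the first index with $x_J\le\ell_*$. Put $\ell_j=\lceil x_j\rceil$ for $j<J$, and $\ell_J=\ell_*\wedge p$. For $1\le j\le J$,
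$$\max(2r,x_j)\le\ell_j\le\ell_{j-1}\le2x_{j-1}.$$
As before, $\sum_{j=1}^J\sqrt{r/\ell_j}\lesssim1$.

We have $J\le L_p$, because $x_{L_p}\le1$. If $J\ge1$, then $N/r<x_{J-1}\le8^{1-J}p$, so $J\le2^{J-1}\le\Delta$. Thus $J\le\Delta$ in all cases.

There will be $J$ compression batches of sizes $b_1,\dots,b_J$, followed by a final batch of size $b$. Their total size is at most $2b+L_p\le N/2$.

For the final batch we need a family $\mathcal W$ of linear maps on $\mathbb R^{\ell_J\times\ell_J}$ with three properties:

- $|\mathcal W|\le18^{12N}$;
- every $w\in\mathcal W$ has $\|w\|_{\rm op}\le1$ and $\|w\|_{\rm HS}^2\le2rp$;
- for each $B$ of rank at most $2r$, some $w\in\mathcal W$ has $\|w(B)\|\ge\|B\|/2$.

If $\ell_*=2r$, the identity map alone suffices. Otherwise $r\ell_J\le N+r\le2N$. By [CP, Lemma 3.1], the set of unit-norm $\ell\times\ell$ matrices of rank at most $s$ contains a $1/2$-net of size at most $18^{(2\ell+1)s}$. Take the functionals $\langle\cdot,W\rangle$, with $W$ in this net for $\ell=\ell_J$ and $s=2r$. We identify the range of any window of size $\ell_J$ with $\mathbb R^{\ell_J\times\ell_J}$ by choosing orthonormal bases.

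**Step 2: the estimator.** Given $\mathcal T\subseteq[N]$, feed its observations into the batches in increasing order of index. Start with $\Pi_0=\mathrm{id}$. When batch $j\le J$ is full, compress $\Pi_{j-1}$ by the batch average $Y_j$ to size $\ell_j$, obtaining $\Pi_j$.

Fix a candidate $\nu\in K$, a map $w\in\mathcal W$ and an index $i\in[N]$. Consider the state after feeding $\mathcal T\cap[i-1]$. If batch $j\le J$ is being filled, let $\mathcal A=\mathcal A_{\nu,\Pi_{j-1},\ell_j}$. If the final batch is being filled, let $\mathcal A=w\circ\Pi_J$. Let $u$ be the sum of $\mathcal A(X_l-\nu)$ over the observations already in the current batch. Define the cost
$$c_i(\nu,\mathcal T,w)=\max\Big\{\frac{\|\mathcal A(X_i-\nu)\|}{\|\mathcal A\|_{\rm HS}},\ \frac{|\langle\mathcal A(X_i-\nu),u\rangle|}{\sqrt3\,\|u\|}\Big\}.$$
Here $0/0=0$, and the cost is $0$ if all batches are already full.

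Let $t(\nu)$ be the smallest $t\ge0$ for which some $S\subseteq[N]$ with $|S|\ge N-k$ satisfies
$$\#\{i\in S:c_i(\nu,\mathcal T,w)>t\}\le N/8\quad\text{for all }\mathcal T\subseteq S\text{ and }w\in\mathcal W.$$
Enumerate a countable dense subset $K_0$ of $K$. Let $\hat\mu$ be its first element with $t(\hat\mu)\le\inf_{K_0}t+\sigma$.

**Step 3: a point near the truth has small cost.** Fix $\mu'\in K_0$ with $\|\mu'-\mu\|\le\sigma$. Then $\mathbb E\langle\tilde X_i-\mu',W\rangle^2\le2\sigma^2\|W\|^2$ for every $W$.

For fixed $\mathcal T$ and $w$, let $\tilde c_i$ be the costs of $\mu'$ computed from the clean data. The map $\mathcal A$ and the vector $u$ depend only on earlier observations. Hence
$$\mathbb E[\tilde c_i^2\mid\tilde X_1,\dots,\tilde X_{i-1}]\le4\sigma^2 .$$
Let $t\ge2\sigma$. By successive conditioning, the costs on a specified set of more than $N/8$ indices all exceed $t$ with probability at most $(2\sigma/t)^{N/4}$.

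If $S$ is the set of uncorrupted indices, then $c_i=\tilde c_i$ whenever $i\in S$ and $\mathcal T\subseteq S$. A union bound over $\mathcal T$, $w$ and the specified set gives
$$\mathbb P\big(t(\mu')>t\big)\le4^N18^{12N}(2\sigma/t)^{N/4}=(C\sigma/t)^{N/4}$$
for a universal $C$. Since $N\ge16$, it follows that $\mathbb E\,t(\mu')^2\lesssim\sigma^2$. The events in the union bound involve only the clean data, so this holds however the corruptions are chosen.

**Step 4: two candidates of small cost are close.** Let $\nu,\nu'\in K$ and $t=t(\nu)\vee t(\nu')$. We claim that, deterministically,
$$\|\nu-\nu'\|\lesssim\rho+t(1+\Delta).\tag{C.2}$$

Let $S$ and $S'$ be the sets witnessing $t(\nu)$ and $t(\nu')$. Build $\mathcal T$ by scanning $i=1,\dots,N$. Accept $i$ if it lies in $S\cap S'$ and its costs for both candidates are at most $t$.

These costs do not involve $w$ until $\Pi_J$ is determined. At that point, put $M=\Pi_J(\nu-\nu')$. Choose $B$ in the range of $\Pi_J$ with rank at most $2r$ and $\|M-B\|\le2\rho$. Choose $w$ with $\|w(B)\|\ge\|B\|/2$, and continue the scan. This choice ensures that
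$$\|M\|\le6\rho+2\|w(M)\|.\tag{C.3}$$

A cost at index $i$ is unaffected by later choices. We can therefore apply the defining property of $S$ and $S'$ to the final pair $(\mathcal T,w)$, taking $w$ arbitrary if it was never chosen. At most $2k+N/4\le N/2$ indices are rejected, so every batch is filled.

Consider one batch and either candidate. Accepting an observation changes $u$ to a vector $u^+$ with
$$\|u^+\|^2\le(\|u\|+\sqrt3\,t)^2+t^2\|\mathcal A\|_{\rm HS}^2 .$$
By induction, after $s$ acceptances we have $\|u\|\le t(\sqrt s\,\|\mathcal A\|_{\rm HS}+\sqrt3\,s)$. For $j\le J$, divide by $s=b_j$ and use Lemma 3.1 and (3.1) to obtain
$$\|\mathcal A(Y_j-\nu)\|\lesssim t(2^{-j}\Delta+1).$$
Iterating Lemma 3.1 and using $J\le\Delta$ gives
$$\|\nu-\Pi_J\nu\|\le\Psi(\nu,\Pi_J)\lesssim\rho+t\Delta .$$
The same bound holds for $\nu'$.

In the final batch, both candidates use the map $\mathcal A=w\circ\Pi_J$. If $Y$ is the average of that batch, then
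$$\|w(M)\|\le\|\mathcal A(Y-\nu)\|+\|\mathcal A(Y-\nu')\|\le2t\big(\sqrt{2rp/b}+\sqrt3\big)\lesssim t(1+\Delta).$$
Together with (C.3), these bounds prove (C.2). Applying (C.2) to $\hat\mu$ and $\mu'$, and then Step 3, proves (C.1).

**Step 5: large samples.** If $N\le rp$, then (C.1) already proves the theorem. Otherwise, put $N_1=\max(rp,8k,16L_p)\le N$. Form $N_1$ disjoint averages of $\lfloor N/N_1\rfloor$ observations each. Their clean versions are i.i.d. with covariance bound $2\sigma^2N_1/N$, and at most $k\le N_1/8$ of them are corrupted. Applying (C.1) to these averages, and using $L_p\le p$, gives
$$\mathfrak M\lesssim\rho^2+\sigma^2\frac{N_1}N\lesssim\rho^2+\sigma^2\Big(\frac{rp}N+\varepsilon\Big).\qquad∎$$

### Proof of Theorem 5.2

The Gaussian model gives $\mathfrak M\gtrsim\delta^{*2}\wedge d^2$. By [PPN, Lemmas 2.2 and 2.4], we also have $\mathfrak M\gtrsim\varepsilon\sigma^2\wedge d^2$ for every star-shaped set and every $N$. So the lower bound in (1.1) always holds.

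For part 1, minimize the bound of Theorem 5.1 over $r$, and compare with the estimator $0$, whose worst-case risk is $\rho_0(K)^2\le d^2$. This gives
$$\mathfrak M\lesssim\big(\mathcal R_0(\sigma/\sqrt N)+\varepsilon\sigma^2\big)\wedge d^2 .$$
Now apply Lemma 5.1.

For part 2, argue in the same way with Theorem 3.1 and $L=L_p$. We have $H_{\gamma_{L_p}}(r)\le2rp$ and $N-L_p+1\ge N\eta/(1+\eta)$.

For part 3, Lemma 5.1 gives $\delta^{*2}\asymp\sigma^2p/N$, while Theorem 2.1 gives $\mathfrak M_{\rm sym}\gtrsim\sigma^2p^{1+\gamma_N}/N$. Finally,
$$\log_2\big(p^{\gamma_N}\big)\ge2^{-N}\log_2p\ge2^{L_p-N-2},$$
which tends to infinity with $L_p-N$. ∎
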